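\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{A Short Proof of the Higher-Order Nabla Euler--Lagrange Equation\\
on Time Scales with Affine Jump}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the Euler--Lagrange equation of Martins and Torres
for variational problems with nabla derivatives up to order $r$. As in their
theorem, the time scale is arbitrary if $r=1$ and has an affine backward jump
operator if $r>1$. The proof rests on one telescoping sum. For a continuous
Lagrangian with continuous partial derivatives in the state variables, it gives
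the equation as a first-order system, and in the usual expanded form wherever
the terms of that form exist. An example shows that they need not exist everywhere.
\end{abstract}

\section{Introduction}

Hilger's calculus on time scales \cite{Hilger} treats differential and
difference equations within one theory. Variational problems entered this
theory with Bohner \cite{Bohner}, who found the Euler--Lagrange equation for
functionals with one delta derivative. The nabla counterpart was considered in
\cite{ABL}. Martins and Torres then allowed nabla derivatives of any order
$r\ge1$. Their result, whose regularity assumptions are recalled in
Section~\ref{sec:main}, is the following.

\begin{theorem}[{\cite[Theorem~17]{MT}}]
\label{thm:MT}
Let $[a,b]$ be an interval with at least $2r+1$ points in a time scale. If
$r>1$, suppose that $\rho(t)=a_1t+a_0$ with $a_1>0$. Let $y_*\in C^{2r}$ be a
weak local extremizer of
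\begin{equation}
\label{P}\tag{P}
\begin{gathered}
\mathcal L[y]=\int_{\sigma^{r-1}(a)}^b
L\bigl(t,y^{\rho^r}(t),y^{\rho^{r-1}\nabla}(t),\dots,y^{\nabla^r}(t)\bigr)\nabla t,\\
y^{\nabla^j}(\sigma^{r-1}(a))=\alpha_j,\qquad y^{\nabla^j}(b)=\beta_j
\qquad(0\le j<r),
\end{gathered}
\end{equation}
and put
\begin{equation}
\label{eq:f}
f_i(t)=L_{u_i}\bigl(t,y_*^{\rho^r}(t),y_*^{\rho^{r-1}\nabla}(t),\dots,
y_*^{\nabla^r}(t)\bigr)\qquad(0\le i\le r).
\end{equation}
Then
\begin{equation}
\label{EL}
\sum_{i=0}^r(-1)^i\Bigl(\frac1{a_1}\Bigr)^{\frac{i(i-1)}2}f_i^{\nabla^i}(t)=0
\end{equation}
at every $t\in[a,b]_{\kappa^{2r}}$ where the left-hand side is defined.
\end{theorem}

The last clause is not written in \cite{MT}, but it cannot be omitted
(Remark~\ref{rem:exist}).

We know of three approaches to equations of this kind.
(i) Ferreira and Torres \cite{FT} treat the delta problem, which is dual to
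\eqref{P} \cite{Caputo}, by repeated integration by parts. They shorten the
interval and examine the boundary terms at each step, and give the details
for $r=3$.
(ii) The proof in \cite{MT} passes through eight auxiliary results. The last
is an induction on $r$ that differentiates the top coefficient, shifts the
variation, moves the interval and checks the boundary conditions again. The
same induction on the order is used in \cite{BMT,MT12}.
(iii) For the delta problem without shifts, an integral form of the equation
is derived from a weak maximum principle in \cite{FT07,FMT}. The proof in
\cite{FMT} quotes that principle from \cite{HZ} and then has to exclude
abnormal multipliers.

Our aim is a direct proof of Theorem~\ref{thm:MT}. We leave the right endpoint
of the variation free, so that by linear algebra the first variation is a
combination of $r$ boundary values. The coefficients of this combination are
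used as terminal values for $r$ antiderivatives $p_1,\dots,p_r$. One
telescoping sum then leads to $p_r=f_r$, and this is the Euler--Lagrange
equation. The interval never moves, the problem is never reduced to one of lower
order, and no maximum principle or normality argument is needed.

The ingredients have a history. Integrating the coefficients instead of
differentiating them is the idea of du Bois-Reymond \cite{dBR}, carried to
higher order by Zermelo \cite{Zermelo}. The linear algebra step is the classical
multiplier rule for linear functionals (see, e.g., \cite{Bolza}). The $p_i$ are
Ostrogradsky's momenta. Their analogues are the adjoint variables of
\cite{FT07,FMT}, the earlier works closest to our argument. The commutation rule
\eqref{eq:comm} comes from \cite{FT,MT}, and delta versions of the boundary
quantities $z_i$ below occur in \cite{MT12}. What we contribute is the way these
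are combined. Only the basic rules of the nabla calculus are taken for granted.

Section~\ref{sec:pre} recalls those rules. Section~\ref{sec:main} contains the
proof: the fundamental lemmas are in \S\ref{sec:fund}, and the Euler--Lagrange
equation, with its $q$-calculus case, is in \S\ref{sec:EL}.

\section{Preliminary results}
\label{sec:pre}

A \emph{time scale} $\mathbb T$ is a nonempty closed subset of $\mathbb R$.
Ours will be compact, and intervals are always intersected with $\mathbb T$.
The jump operators are $\sigma(t)=\inf\{s\in\mathbb T:s>t\}$ and
$\rho(t)=\sup\{s\in\mathbb T:s<t\}$, with $\sigma$ fixing $\max\mathbb T$ and
$\rho$ fixing $\min\mathbb T$. A point $t$ is \emph{left-dense} if $\rho(t)=t$,
\emph{right-dense} if $\sigma(t)=t$, and \emph{right-scattered} if
$\sigma(t)>t$. We write $\nu(t)=t-\rho(t)$ and $f^\rho=f\circ\rho$. The set
$\mathbb T_\kappa$ is obtained from $\mathbb T$ by deleting its minimum if that
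point is right-scattered. Iteration gives $[a,b]_{\kappa^j}=[\sigma^j(a),b]$.

\begin{definition}
\label{def:nabla}
Let $t\in\mathbb T_\kappa$, and let $f$ be defined near $t$ and at $\rho(t)$.
A number $f^\nabla(t)$ is the \emph{nabla derivative} of $f$ at $t$ if, for each
$\varepsilon>0$ and all $s\in\mathbb T$ in some neighborhood of $t$,
\[
|f(\rho(t))-f(s)-f^\nabla(t)(\rho(t)-s)|\le\varepsilon|\rho(t)-s|.
\]
\end{definition}

Superscripts act from left to right, so $f^{\rho\nabla}=(f^\rho)^\nabla$. A
function is \emph{ld-continuous} if it is continuous at left-dense points and
has finite right limits at right-dense points. The following facts are standard
\cite{AG,BP1,BP2}.

\begin{enumerate}
\item Nabla differentiation is linear. Differentiable functions are continuous
and satisfy
\begin{equation}
\label{eq:rules}
f^\rho=f-\nu f^\nabla,\qquad (fg)^\nabla=f^\nabla g^\rho+fg^\nabla.
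\end{equation}
\item Continuous functions and $\rho$ are ld-continuous, and so is a continuous
function of finitely many ld-continuous functions. On a compact time scale,
ld-continuous functions are bounded.
\item If $h$ is ld-continuous on $\mathbb T_\kappa$, there is a function $F$ on
$\mathbb T$, unique up to an additive constant, with $F^\nabla=h$. The integral
$\int_s^{s'}h\,\nabla t:=F(s')-F(s)$ satisfies
\begin{equation}
\label{eq:est}
\Bigl|\int_s^{s'}h\,\nabla t\Bigr|\le(s'-s)\sup_{s<t\le s'}|h(t)|\qquad(s<s').
\end{equation}
\end{enumerate}

\section{Main results}
\label{sec:main}

Problem \eqref{P} involves only $[a,b]$, so we take $\mathbb T=[a,b]$. We put
\[
c=\sigma^{r-1}(a),\qquad I=[c,b],\qquad\text{so that}\quad I_\kappa=[a,b]_{\kappa^r}.
\]
The following assumptions are in force from now on.

\begin{enumerate}
\item The interval $[a,b]$ has at least $2r+1$ points.
\item Admissible functions belong to $C^{2r}$, the space of functions $y$ on
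$[a,b]$ with $y^{\nabla^{2r}}$ continuous on $[a,b]_{\kappa^{2r}}$.\footnote{If
$r=1$ and $a<\sigma(a)=\sigma^2(a)$, then $y^\nabla(a)$ is undefined. In the
definition of $C^2$, and only there, $y^{\nabla^2}(\sigma(a))$ is then read as a
right derivative.}
\item The Lagrangian $L(t,u_0,\dots,u_r)$ and its partial derivatives $L_{u_i}$
are continuous on $[a,b]\times\mathbb R^{r+1}$.
\item[$(H)$] Either $r=1$, in which case we set $a_1=1$, or
$\rho(t)=a_1t+a_0$ for $a<t\le b$, where $a_1>0$.
\end{enumerate}
These follow from the assumptions of \cite{MT}, where $L$ is also required to
have $r+1$ nabla derivatives in $t$.

Suppose that $r>1$ and that $t<b$ is right-dense. Letting $s\downarrow t$ in
$t\le\rho(s)\le s$ gives $a_1t+a_0=t$, and so $\rho(t)=t$. Hence the formula in
$(H)$ holds on all of $[a,b]_\kappa$, and $\rho$ maps $[a,b]_{\kappa^{j+1}}$ into
$[a,b]_{\kappa^j}$. In particular the backward jump of the time scale $I$ agrees
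with $\rho$ on $I_\kappa$, as it trivially does for $r=1$.

We call $\eta\in C^{2r}$ \emph{flat at $t$} if $\eta^{\nabla^j}(t)=0$ for
$0\le j<r$. To each $\eta\in C^{2r}$ we attach the functions
\[
v_i=\eta^{\rho^{r-i}\nabla^i}\ \text{ on }I_\kappa\quad(0\le i\le r),
\qquad
z_i=\eta^{\rho^{r-i}\nabla^{i-1}}\ \text{ on }I\quad(1\le i\le r).
\]

\begin{lemma}
\label{lem:shift}
The functions $v_i$ are ld-continuous, and on $I_\kappa$
\begin{equation}
\label{eq:z}
z_i^\nabla=v_i,\qquad z_i^\rho=a_1^{1-i}v_{i-1}\qquad(1\le i\le r).
\end{equation}
Moreover, $\eta$ is flat at $t\in I$ if and only if $z_1(t)=\dots=z_r(t)=0$.
\end{lemma}

\begin{proof}
For $r=1$ this is clear, since $z_1=\eta$, $v_0=\eta^\rho$ and
$v_1=\eta^\nabla$. Let $r>1$. In Definition~\ref{def:nabla}, replace $t,s$ by
$\rho(t),\rho(s)$ and use $\rho^2(t)-\rho(s)=a_1(\rho(t)-s)$. This gives
$f^{\rho\nabla}=a_1f^{\nabla\rho}$ for every differentiable $f$, and therefore
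\begin{equation}
\label{eq:comm}
\eta^{\rho^k\nabla^j}=a_1^{jk}\,\eta^{\nabla^j\rho^k}
\quad\text{on }[a,b]_{\kappa^{j+k}}\qquad(j+k\le r).
\end{equation}
Both the continuity of $v_i$ and \eqref{eq:z} follow. By $k$ applications of
$f^\rho=f-\nu f^\nabla$, the number $\eta^{\nabla^j}(\rho^k(t))$ equals
$\eta^{\nabla^j}(t)$ plus a linear combination of
$\eta^{\nabla^{j+1}}(t),\dots,\eta^{\nabla^{j+k}}(t)$. So
$(z_1(t),\dots,z_r(t))$ is the image of
$(\eta(t),\dots,\eta^{\nabla^{r-1}}(t))$ under a triangular matrix whose diagonal
entries are powers of $a_1$. Such a matrix is invertible.
\end{proof}

\subsection{Fundamental lemmas}
\label{sec:fund}

For a continuous function $\varphi$ on $[a,b]$, write
$(K\varphi)(t)=\int_c^t\varphi\,\nabla\tau$. The first lemma is what allows us
to work only with variations of class $C^{2r}$.

\begin{lemma}
\label{lem:zero}
Let $k\ge0$ and let $g$ be ld-continuous on $I_\kappa$. If
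$\int_c^b g\,K^k\varphi\,\nabla t=0$ for every continuous $\varphi$, then $g=0$
on $I_\kappa$.
\end{lemma}

\begin{proof}
Put $G(s)=\int_s^b g\,\nabla t$. Since $G^\nabla=-g$ and $G(b)=0$, it suffices to
show that $G(s)=0$ for $c\le s<b$. Below, $s'>s$ is a point of $I$. We take
$s'=\sigma(s)$ if $s$ is right-scattered, and let $s'\downarrow s$ otherwise.

For $k=0$, choose a continuous $\varphi$ with $0\le\varphi\le1$ that is $0$ on
$[a,s]$ and $1$ on $[s',b]$. The hypothesis gives
$G(s)=\int_s^{s'}g\,(1-\varphi)\nabla t$, which by \eqref{eq:est} is zero or
tends to zero.

For $k>0$, the product $G\,K^k\varphi$ vanishes at $c$ and at $b$. Integrating
its derivative gives
\[
\int_c^bG^\rho K^{k-1}\varphi\,\nabla t=\int_c^b g\,K^k\varphi\,\nabla t=0 .
\]
By induction on $k$, $G(\rho(s'))=0$. As $\rho(s')$ equals $s$ or tends to $s$,
we get $G(s)=0$.
\end{proof}

\begin{lemma}[higher-order fundamental lemma]
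\label{lem:fund}
Let $f_0,\dots,f_r$ be ld-continuous on $I_\kappa$. Suppose that
\[
\Lambda(\eta):=\int_c^b\sum_{i=0}^rf_iv_i\,\nabla t
\]
vanishes for every $\eta\in C^{2r}$ that is flat at $c$ and at $b$. Then there
are nabla differentiable functions $p_0,\dots,p_r$ on $I$ such that, on $I_\kappa$,
\begin{equation}
\label{S}
p_0=0,\qquad p_i^\nabla=a_1^{i-1}(f_{i-1}-p_{i-1})\quad(1\le i\le r),\qquad p_r=f_r .
\end{equation}
\end{lemma}

\begin{proof}
Let $V$ be the space of all $\eta\in C^{2r}$ that are flat at $c$. By
Lemma~\ref{lem:shift}, $\Lambda$ vanishes on the kernel of the linear map
$V\to\mathbb R^r$, $\eta\mapsto(z_1(b),\dots,z_r(b))$. It therefore induces a
linear form on the image, which we extend to $\mathbb R^r$. Thus there are
constants $\lambda_i$ with
\begin{equation}
\label{eq:mult}
\Lambda(\eta)=\sum_{i=1}^r\lambda_iz_i(b)\qquad(\eta\in V).
\end{equation}
Put $p_0=0$, and define $p_1,\dots,p_r$ in turn as the antiderivatives
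\[
p_i^\nabla=a_1^{i-1}(f_{i-1}-p_{i-1}),\qquad p_i(b)=\lambda_i .
\]
Only $p_r=f_r$ remains to be proved. The product rule and \eqref{eq:z} give
\[
(p_iz_i)^\nabla=f_{i-1}v_{i-1}-p_{i-1}v_{i-1}+p_iv_i ,
\]
and the sum over $i=1,\dots,r$ telescopes:
\[
\sum_{i=0}^rf_iv_i=\Bigl(\sum_{i=1}^rp_iz_i\Bigr)^{\!\nabla}+(f_r-p_r)\,\eta^{\nabla^r}.
\]
Integrate from $c$ to $b$, with $\eta\in V$. Since $z_i(c)=0$ and
$p_i(b)=\lambda_i$, the boundary term cancels the left-hand side by
\eqref{eq:mult}. We are left with
\[
\int_c^b(f_r-p_r)\,\eta^{\nabla^r}\nabla t=0\qquad(\eta\in V).
\]
For every continuous $\varphi$, the function $\eta=K^{2r}\varphi$ lies in $V$ and
has $\eta^{\nabla^r}=K^r\varphi$. Lemma~\ref{lem:zero} now gives $p_r=f_r$.
\end{proof}

\subsection{The Euler--Lagrange equation for higher-order problems}
\label{sec:EL}

\begin{definition}
A function $y_*\in C^{2r}$ satisfying the boundary conditions of \eqref{P} is a
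\emph{weak local extremizer} if, for some $\delta>0$, it minimizes or maximizes
$\mathcal L$ among all such functions $y$ with
\[
\sum_{i=0}^r\ \sup_{I_\kappa}\bigl|(y-y_*)^{\rho^{r-i}\nabla^i}\bigr|<\delta .
\]
\end{definition}

The next statement contains Theorem~\ref{thm:MT}.

\begin{theorem}
\label{thm:main}
Under assumptions 1--3 and $(H)$, let $y_*$ be a weak local extremizer of
\eqref{P}, and define $f_i$ by \eqref{eq:f}. Then there are nabla differentiable
functions $p_0,\dots,p_r$ on $I$ that satisfy \eqref{S} on all of
$[a,b]_{\kappa^r}$. Consequently, \eqref{EL} holds at every
$t\in[a,b]_{\kappa^{2r}}$ at which the derivatives $f_i^{\nabla^i}(t)$ exist.
\end{theorem}

\begin{proof}
The $f_i$ are ld-continuous, by Lemma~\ref{lem:shift} applied to $y_*$. If
$\eta\in C^{2r}$ is flat at $c$ and at $b$, then
$\varepsilon\mapsto\mathcal L[y_*+\varepsilon\eta]$ has a local extremum at $0$.
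The arguments of $L$ stay bounded and the $L_{u_i}$ are uniformly continuous on
compact sets, so the difference quotients of the integrand converge uniformly as
$\varepsilon\to0$. By \eqref{eq:est} we may differentiate under the integral
sign, which gives $\Lambda(\eta)=0$. Lemma~\ref{lem:fund} yields \eqref{S}.

With $p_{r+1}:=0$, system \eqref{S} reads $f_i=p_i+a_1^{-i}p_{i+1}^\nabla$ for
$0\le i\le r$. If all $f_i^{\nabla^i}(t)$ exist, these relations, taken for
$i=r,r-1,\dots,1$, show that all $p_i^{\nabla^i}(t)$ exist. The coefficients
$\gamma_i=(-1)^ia_1^{-i(i-1)/2}$ satisfy $\gamma_{i+1}=-a_1^{-i}\gamma_i$. Since
$p_0=p_{r+1}=0$,
\[
\sum_{i=0}^r\gamma_if_i^{\nabla^i}(t)
=\sum_{i=0}^r\Bigl(\gamma_ip_i^{\nabla^i}(t)-\gamma_{i+1}p_{i+1}^{\nabla^{i+1}}(t)\Bigr)=0 .
\qedhere
\]
\end{proof}

\begin{remark}
\label{rem:exist}
If $[a,b]$ is finite, the derivatives in \eqref{EL} are difference quotients and
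always exist. If $r=1$, then \eqref{S} says that $f_1=p_1$ and
$p_1^\nabla=f_0$. So \eqref{EL} holds on all of $[a,b]_\kappa$, for an arbitrary
time scale, once we put $f_1(a):=p_1(a)$ when $a$ is right-scattered.

In general the assumptions of \cite{MT} do not make these derivatives exist. On
the real interval $[-1,1]$, take $r=2$ and $L=u_1|u_1|u_2$. Then
$\mathcal L[y]=\frac13\bigl(|y'(1)|^3-|y'(-1)|^3\bigr)$ depends only on the
boundary data, so $y_*(t)=t^2/2$ is an extremizer for its own data. Here
\[
f_0=0,\qquad f_1=2|t|,\qquad f_2=t|t| ,
\]
and neither $f_1'(0)$ nor $f_2''(0)$ exists. System \eqref{S} still holds, with
$p_1=0$ and $p_2=t|t|$. It expresses the equation in the nested form
$f_0-(f_1-f_2')'=0$.
\end{remark}

We finish with the $q$-calculus case (compare \cite[Corollary~18]{MT}).

\begin{corollary}
Let $q>1$, and let $[a,b]$ be an interval of $\{q^k:k=0,1,2,\dots\}$ with at
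least $2r+1$ points. If $L$ satisfies assumption 3 and $y_*$ is a weak local
extremizer of \eqref{P}, then
\[
\sum_{i=0}^r(-1)^iq^{\frac{i(i-1)}2}f_i^{\nabla^i}(t)=0
\qquad\text{for all }t\in[q^{2r}a,b],
\]
where $f_i(t)$ is $L_{u_i}(t,u_0,\dots,u_r)$ evaluated at
$u_j=q^{-j(r-j)}\,y_*^{\nabla^j}(q^{j-r}t)$.
\end{corollary}

\begin{proof}
The interval is finite and $(H)$ holds with $a_1=1/q$. Apply
Theorem~\ref{thm:main} and \eqref{eq:comm}.
\end{proof}

\end{document}
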